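\documentclass[11pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Matroid Optimization with an Imprecise Oracle:\\ One Switch to Greedy Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A free but unreliable \emph{dirty} independence oracle can reduce the number of exact \emph{clean} queries needed to find a maximum-weight basis of a matroid. Eberle, Hommelsheim, Lindermayr, Liu, Megow and Schl\"oter (NeurIPS 2024) proved a query bound that grows gradually with the error of the dirty oracle and never exceeds $(1+1/k)n$ on $n$ elements, for any chosen integer $k\ge 1$. We give a short proof of their theorem, with a slightly better bound. Our algorithm is the greedy algorithm with a lookahead, which is turned off for good at the last moment at which the worst-case bound can still be met. The analysis needs only the matroid axioms and the optimality of the greedy algorithm.
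\end{abstract}

\section{Introduction}

We revisit the \emph{two-oracle model} for matroids of Eberle et al.~\cite{EHLLMS}. The task is to find a maximum-weight basis of a matroid $\cM$ with $n$ elements and rank $r$. An algorithm pays for each call to the \emph{clean} independence oracle of $\cM$. It may also consult, free of charge, the \emph{dirty} oracle of a second matroid $\cM_d$ of rank $r_d$ on the same elements, which may or may not resemble $\cM$. Two unknown errors $\eta_A$ and $\eta_R$ count the additions and removals that separate an optimal dirty basis from an optimal clean one.

The greedy algorithm ignores $\cM_d$ and makes $n$ clean queries. One would like to make fewer when $\cM_d=\cM$ (\emph{consistency}) or the errors are small, and hardly more on any input (\emph{robustness}). The main theorem of Eberle et al.~\cite[Theorem~3.8]{EHLLMS} achieves this: for every integer $k\ge1$,
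\begin{equation}\label{eq:original}
\min\Big\{\,n-r+k+\eta_A(k+1)+\eta_R(k+1)\lceil\log_2 r_d\rceil,\ \Big(1+\frac1k\Big)n\Big\}
\end{equation}
clean queries suffice. Their algorithm alternates between linear and binary search under the control of a counter and a flag, and its queries are counted by splitting them into long, short and tiny segments. Correctness rests on two invariants, one of which is proved by circuit elimination. A further exchange argument over weight classes relates the output to $\eta_A$ and $\eta_R$. We are not aware of another proof.

\subsection{Our results}

\begin{enumerate}
\item \textbf{A short proof.} We prove~\eqref{eq:original} for all $k\ge1$ and all weights, including ties. The term $\eta_A(k+1)$ improves to $2\eta_A$ (Theorem~\ref{thm:main}).
\end{enumerate}

There are two simplifications. First, we fix the output in advance: it is the greedy basis for one particular order, and each iteration settles whether one more element belongs to it. This replaces the circuit and weight-class arguments by two elementary facts about that basis. Second, we do not alternate between search strategies. We run an error-dependent algorithm and switch to plain greedy steps at most once, when the remaining budget just covers one query per unsettled element. Robustness then holds by construction. A switch can happen only if $\eta_R$ is so large that the whole budget fits under the error-dependent bound, so no segments have to be analyzed.

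\begin{enumerate}
\item[2.] \textbf{By-products.} The same proof gives the sharper bound for unit weights, which has a separate algorithm and analysis in~\cite{EHLLMS}. It also gives consistency $n-r+1$ together with robustness $n+1$ for arbitrary weights, a pair obtained there for unit weights (Section~\ref{sec:extensions}).
\end{enumerate}

\subsection{Further related work}

\noindent\textbf{Origins of the techniques.\ }
From~\cite{EHLLMS} we take the tie-breaking in favor of the dirty basis, the binary search for a shortest dependent prefix, and the observation that removals can be postponed. The bound in our Lemma~\ref{lem:count}(b) is that of their Lemma~3.6, and the charging is similar. Two of their unweighted algorithms also fall back on the greedy algorithm, but they decide to do so at the outset, after one independence or rank query. Abandoning a fast method once it has used up a budget is a classic device, as in ski rental~\cite{KMRS} and introsort~\cite{Musser}. Related searches appear in group testing~\cite{Hwang} and in parallel algorithms for matroid bases~\cite{KUW}. Lemma~\ref{lem:reject} is the familiar cycle rule, and the perturbation in Lemma~\ref{lem:distance} is folklore. Our contribution is to show that these ingredients, with a single switch, already give~\eqref{eq:original}.

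\smallskip
\noindent\textbf{Other query models.\ }
Pairs of cheap and exact oracles have been studied for sorting~\cite{BC} and for metric problems~\cite{BDJW}. Recent work on matroid bases considers queries that reveal uncertain weights~\cite{DHMS} and independence queries whose price depends on their size~\cite{BHJM}. These papers measure different costs.

\subsection{Preliminaries}

\noindent\textbf{Matroids.\ }
A matroid $\cM=(E,\cI)$ consists of a finite set $E$ and a nonempty family $\cI\subseteq 2^E$ of \emph{independent} sets that is closed under taking subsets and has the \emph{augmentation property}: whenever $X,Y\in\cI$ and $|X|<|Y|$, some $e\in Y\setminus X$ satisfies $X+e\in\cI$. Here $X+e=X\cup\{e\}$, and likewise $X-e=X\setminus\{e\}$. By augmentation, all maximal independent subsets of a given set have the same size. Those of $E$ are the \emph{bases}, and their size is the \emph{rank}. Each element $e$ has a known weight $w_e$, and $w(S)=\sum_{e\in S}w_e$.

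For an order $e_1,\dots,e_n$ of $E$, write $S_{\le i}=S\cap\{e_1,\dots,e_i\}$ and $S_{<i}=S_{\le i-1}$. The \emph{greedy basis} $G$ of this order is defined recursively by
\begin{equation}\label{eq:greedy}
e_i\in G\iff G_{<i}+e_i\in\cI .
\end{equation}
The only result our proofs import is the optimality of the greedy algorithm~\cite{Edmonds}: $G$ is a maximum-weight basis for every weight function that is non-increasing along the order.

\smallskip
\noindent\textbf{The error measure.\ }
Let $\cB^*$ and $\cB_d^*$ be the families of maximum-weight bases of $\cM$ and $\cM_d$. The errors defined in~\cite{EHLLMS} are
\[
\eta_A=\max_{S\in\cB_d^*}\ \min_{B\in\cB^*}|B\setminus S|
\qquad\text{and}\qquad
\eta_R=\max_{S\in\cB_d^*}\ \min_{B\in\cB^*}|S\setminus B| .
\]
We abbreviate $L=\lceil\log_2 r_d\rceil$. If $r_d=0$, then $\eta_R=0$, and we set $L=0$.

\smallskip
\noindent\textbf{Queries and certificates.\ }
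From now on, a \emph{query} is a call to the clean oracle. The model requires the answers to certify the output. This is automatic here, since our algorithms are deterministic and correct for every clean matroid: any matroid consistent with the answers leads to the same run, so the output is optimal for it as well.

\subsection{Organization of the paper}

Section~\ref{sec:greedy} specifies the basis that we compute and establishes two of its properties. Section~\ref{sec:weighted} contains the algorithm and the proof of the main theorem. Section~\ref{sec:extensions} records the by-products.

\section{Warm-up: the greedy basis}\label{sec:greedy}

Compute a basis $B_d\in\cB_d^*$ using only the dirty oracle. Order $E$ by non-increasing weight, and among elements of equal weight put those of $B_d$ first. For the rest of the paper, $G$ is the greedy basis of the clean matroid for this order, so $G\in\cB^*$. Let
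\[
A=G\setminus B_d\qquad\text{and}\qquad R=B_d\setminus G,
\qquad\text{so that}\qquad r=r_d+|A|-|R|.
\]

The first property lets us rule out an element before the greedy algorithm would reach it.

\begin{lemma}\label{lem:reject}
If $X\subseteq E_{<i}$ is independent and $X+e_i$ is dependent, then $e_i\notin G$.
\end{lemma}

\begin{proof}
Extend $X$ to a maximal independent subset $Y$ of $E_{<i}$. By~\eqref{eq:greedy}, $G_{<i}$ is another such subset, so $|Y|=|G_{<i}|$. If $e_i\in G$, we can augment $Y$ by an element of $G_{<i}+e_i$. By the maximality of $Y$, that element is $e_i$. Hence $X+e_i\subseteq Y+e_i$ is independent, a contradiction.
\end{proof}

The second property holds because no maximum-weight basis is closer to $B_d$ than $G$ is.

\begin{lemma}\label{lem:distance}
We have $|A|\le\eta_A$ and $|R|\le\eta_R$.
\end{lemma}

\begin{proof}
Raise the weight of each element of $B_d$ by $\varepsilon>0$. For small enough $\varepsilon$, our tie-breaking keeps the weights non-increasing along the order, so $G$ is still optimal. Thus every $B\in\cB^*$ satisfies
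\[
w(G)+\varepsilon|G\cap B_d|\ \ge\ w(B)+\varepsilon|B\cap B_d|.
\]
As $w(G)=w(B)$, we get $|G\cap B_d|\ge|B\cap B_d|$. Since $|G|=|B|$, this gives both $|A|\le|B\setminus B_d|$ and $|R|\le|B_d\setminus B|$. Minimizing each right-hand side over $B\in\cB^*$ proves the lemma.
\end{proof}

\section{Computing a maximum-weight basis}\label{sec:weighted}

\subsection{An error-dependent algorithm}

Algorithm~\ref{alg:lookahead} keeps a set $B$ of accepted elements and a set $U$ of unsettled ones. Like the greedy algorithm, it tests the first unsettled element together with $B$. If that element lies in $B_d$, it looks ahead and includes all other unsettled elements of $B_d$ in the test. Answers are stored, so \emph{no set is queried twice}. The savings come from this convention: as long as $B_d$ agrees with $G$, the set tested by the lookahead does not change.

\begin{algorithm}[ht]
\caption{Greedy with lookahead}\label{alg:lookahead}
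\DontPrintSemicolon
\KwIn{dirty basis $B_d$, matroid $\cM=(E,\cI)$ ordered as in Section~\ref{sec:greedy}}
$B\gets\emptyset$ and $U\gets E$\;
\While{$U\neq\emptyset$}{
  Let $e_\ell$ be the first element of $U$\;
  $P\gets U\cap B_d$ if $e_\ell\in B_d$, and $P\gets\{e_\ell\}$ otherwise\;
  \eIf{$B\cup P\in\cI$}{
    Accept $e_\ell$: set $B\gets B+e_\ell$ and $U\gets U-e_\ell$\;
  }{
    Binary search $P$ for its first element $e_i$ with $B\cup P_{\le i}\notin\cI$\;
    Reject $e_i$: set $U\gets U-e_i$\;
  }
}
\KwRet{$B$}\;
\end{algorithm}

Each iteration settles exactly one element, and it changes $B$ and $U$ only after its last query. It makes at most one query for the \emph{test} $B\cup P\in\cI$, and at most $\lceil\log_2|P|\rceil$ more if it searches among the $|P|$ candidates. We call an iteration with $P=\{e_\ell\}$ a \emph{greedy step}; it costs at most one query. Since we will later force such steps, we prove correctness for any choice of $P$.

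\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:lookahead} accepts the elements of $G$ and rejects all others. This remains true if each iteration uses an arbitrary set $P$ with $e_\ell\in P\subseteq U$.
\end{lemma}

\begin{proof}
Suppose that all earlier decisions were correct. Only the first element of $U$ is ever accepted, so $B\subseteq E_{<\ell}$. All of $E_{<\ell}$ is settled, so $B=G_{<\ell}$. If $B\cup P$ is independent, then so is $G_{<\ell}+e_\ell$, and $e_\ell\in G$ by~\eqref{eq:greedy}. Otherwise, consider $X=B\cup P_{<i}\subseteq E_{<i}$. Since $B$ is independent, the choice of $e_i$ ensures that $X$ is independent and $X+e_i$ is not. Hence $e_i\notin G$ by Lemma~\ref{lem:reject}.
\end{proof}

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg:lookahead} makes
\begin{enumerate}
\item[(a)] at most $j+\eta_R L$ queries in its first $j$ iterations, for every $j\le n$, and
\item[(b)] at most $n-r+1+2\eta_A+\eta_R L$ queries in total.
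\end{enumerate}
\end{lemma}

\begin{proof}
A binary search makes queries only if $|P|\ge2$. In that case $P\subseteq B_d$, so the search costs at most $L$ and leads to the rejection of an element of $R$. By Lemma~\ref{lem:distance}, all searches together cost at most $|R|L\le\eta_R L$. Adding one test per iteration gives~(a).

For~(b), we count the distinct tests. There are $n-r_d$ iterations with $e_\ell\notin B_d$. Every other iteration tests the current value of $B\cup(U\cap B_d)$. This set changes only when an element outside $B_d$ is accepted or an element of $B_d$ is rejected, so it takes at most $1+|A|+|R|$ values. The tests therefore cost at most
\[
n-r_d+1+|A|+|R|\ =\ n-r+1+2|A|\ \le\ n-r+1+2\eta_A .\qedhere
\]
\end{proof}

\subsection{An error-dependent and robust algorithm}

Let $q$ denote the number of queries made so far. At any moment, we could finish with greedy steps at a total cost of at most $q+|U|$. We do so when this quantity is about to exceed our budget. For an integer $m\ge0$, the \emph{switching algorithm with slack $m$} is the following.

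\begin{quote}
Run Algorithm~\ref{alg:lookahead}. If it is about to make a query while $q+|U|=n+m$, then \emph{switch}: abandon the current iteration, even in the middle of a binary search, and finish from the current $B$ and $U$ using only greedy steps.
\end{quote}

\begin{lemma}\label{lem:switch}
The switching algorithm returns $G$ after at most $n+m$ queries. If it switches, then $m\le\eta_R L$.
\end{lemma}

\begin{proof}
An abandoned iteration changes neither $B$ nor $U$, so the output is $G$ by Lemma~\ref{lem:correct}. The quantity $q+|U|$ starts at $n$ and grows only through queries, by one at a time. Hence it is at most $n+m$ until the algorithm ends or switches. A switch is followed by at most $|U|$ further queries. In both cases the total is at most $n+m$.

Suppose that the switch occurs in iteration $j$, when $|U|=n-j+1$. Algorithm~\ref{alg:lookahead} was about to make query number $q+1$ in this iteration, so $q+1\le j+\eta_R L$ by Lemma~\ref{lem:count}(a). Therefore $n+m=q+|U|\le n+\eta_R L$.
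\end{proof}

Choosing the slack gives the main theorem. It implies~\eqref{eq:original} because $2\le k+1$.

\begin{theorem}\label{thm:main}
Let $k\ge1$ be an integer. Without knowing $r$, $\eta_A$ or $\eta_R$, the switching algorithm with slack $m=\lfloor n/k\rfloor$ finds a maximum-weight basis of $\cM$, and its number of clean queries is at most
\[
\min\Big\{\,n-r+k+2\eta_A+\eta_R(k+1)\lceil\log_2 r_d\rceil,\ \Big(1+\frac1k\Big)n\Big\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:switch}, the algorithm returns $G\in\cB^*$ after at most $n+m\le(1+\frac1k)n$ queries. If it does not switch, the first bound follows from Lemma~\ref{lem:count}(b). If it switches, then $m\le\eta_R L$. Since $n<km+k$, the number of queries is then at most
\[
n+m\ <\ k+(k+1)m\ \le\ k+\eta_R(k+1)L,
\]
which is again within the first bound.
\end{proof}

\section{Extensions and future work}\label{sec:extensions}

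\subsection{Unit weights}

If all weights are equal, then $B_d$ comes first in the order, and all its elements are settled before any element of $A$ is accepted. In the proof of Lemma~\ref{lem:count}(b), the lookahead therefore tests at most $1+|R|$ distinct sets, and all tests together cost at most $n-r_d+1+|R|=n-r+1+|A|$. The term $2\eta_A$ in Theorem~\ref{thm:main} becomes $\eta_A$, which is the statement of~\cite[Theorem~2.3]{EHLLMS}.

\subsection{Consistency and robustness}

Take any slack $m\ge1$ and arbitrary weights. If $\cM_d=\cM$, then both errors vanish and Lemma~\ref{lem:switch} rules out a switch, so at most $n-r+1$ queries are made. In particular, $m=1$ gives consistency $n-r+1$ and robustness $n+1$. This matches the lower bounds in~\cite[Lemma~A.1]{EHLLMS}: for $r\ge1$, no deterministic algorithm has better consistency, and any with this consistency makes at least $n+1$ queries on some instance.

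We have not tried to optimize the coefficient of $\eta_R$ in Theorem~\ref{thm:main}. It contains the product of $k$ and $L$ because one removal can use up $L$ units of slack. Searches from competitive group testing~\cite{DH} may reduce it, at the price of a longer analysis.

\end{document}
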